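# Tight and Exponential Lower Bounds for Alternating Optimization Algorithms Computing α-Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—This study examines the worst-case speed of the alternating optimization (AO) algorithms for $\alpha$-capacity, $\alpha>1$, that were compared by Kamatsuka, Kazama, and Yoshida. The algorithms start from the uniform input distribution and the channel itself. For the Sibson, Jitsumatsu–Oohama, and Lapidoth–Pfister algorithms, the worst error after $k$ iterations over channels with $n$ inputs is $(1+o(1))\mu\log n/k$ as $n\to\infty$ and $k/\log n\to\infty$, where $\mu=\frac1\alpha$, $\frac{\alpha}{\alpha-1}$, and $\frac{2\alpha-1}{\alpha-1}$, respectively. The Augustin–Csiszár algorithm, whose global convergence was open, behaves differently. We prove that it converges on every channel. We then construct channels with $n$ inputs and exponentially many outputs on which its error exceeds any prescribed constant for $2^{\Omega(n)}$ iterations. Exchanging two of its updates restores the rate $\log n/k$.

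## I. Introduction

The Sibson [1], Arimoto [2], Augustin–Csiszár [3], and Lapidoth–Pfister [4] mutual information (MI) extend the Shannon MI by a parameter $\alpha$. For $\alpha>1$, their maxima over the input distribution coincide [2], [3], [5]. This common value, the *$\alpha$-capacity* $C_\alpha$, governs the correct decoding exponent in channel coding. It has no closed form in general and is usually computed by alternating optimization (AO).

Arimoto [2], [6] derived an AO algorithm from the Sibson MI (Algorithm S1) and bounded its error by $O(\log n/(\alpha k))$ for $n$ inputs and $k$ iterations. Jitsumatsu and Oohama [7] gave another globally convergent algorithm (Algorithm JO). Kamatsuka, Kazama, and Yoshida added algorithms based on the Augustin–Csiszár MI (Algorithm C) [8] and the Lapidoth–Pfister MI (Algorithm LP) [9]. They proved that Algorithm LP converges, and in their experiments Algorithm S1 was the fastest, followed by C, JO, and LP. They left open both the global convergence of Algorithm C and the nonasymptotic analysis of these algorithms.

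Subsequently, Tsai *et al.* [10] proved linear rates for iterations that compute the MI at a fixed input distribution. Upper bounds for first-order capacity algorithms, including classical-quantum ones, appear in [11]–[13]. For $\alpha=1$, Nakagawa *et al.* [14] analyzed the asymptotic speed on a fixed channel. To our knowledge, no worst-case lower bound was known for Algorithms JO, LP, or C. Table I summarizes our results.

**Table I.** Worst-case error over channels with $n$ inputs, from the standard start of Definition 1. The asymptotic entries hold as $n\to\infty$ and $k/\log n\to\infty$.

| Algorithm | Earlier results | This work |
|---|---|---|
| S1 | $O(\log n/(\alpha k))$ [6] | $\sim\frac1\alpha\cdot\frac{\log n}{k}$ |
| JO | Convergence [7] | $\sim\frac{\alpha}{\alpha-1}\cdot\frac{\log n}{k}$ |
| LP | Summable errors [9] | $\sim\frac{2\alpha-1}{\alpha-1}\cdot\frac{\log n}{k}$ |
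| C | Convergence open [8], [9] | Converges, but the error can stay $\Omega(1)$ for $2^{\Omega(n)}$ iterations |
| C′ (C reordered) | — | $\sim\frac{\log n}{k}$ |

The contributions are as follows.

- We determine the worst-case errors of Algorithms S1, JO, and LP, including the leading constants (Theorem 1). In particular, the constant in the error bound of [9] for Algorithm LP cannot be reduced.
- We prove that Algorithm C converges globally (Theorem 2).
- We show that Algorithm C can need exponentially many iterations in the number of inputs (Theorem 3). Thus the logarithmic guarantee of the other algorithms does not extend to it. The guarantee does hold once two of its updates are exchanged.

## II. Preliminaries

Let $W=p_{Y\mid X}$ be a channel on finite alphabets with every output reachable, and write $W_x=W(\cdot|x)$. Logarithms are natural. Throughout, $\alpha>1$ is fixed and
$$\theta:=1-\frac1\alpha,\qquad \kappa:=\frac1\theta=\frac{\alpha}{\alpha-1}.$$
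For an input distribution $p$ and an auxiliary channel $Q$ (denoted by $\tilde q_{Y\mid X}$ in [9]), let $\gamma$ be the output distribution of $pQ$. Put $D(Q\|Q'|p):=\sum_xp(x)D(Q_x\|Q'_x)$ and
$$\Phi(p,Q):=\sum_xp(x)\{D(Q_x\|\gamma)-\kappa D(Q_x\|W_x)\}.$$
The Rényi divergence is $D_\alpha(P\|q):=\frac1{\alpha-1}\log\sum_yP(y)^\alpha q(y)^{1-\alpha}$.

**Proposition 1** ([2], [3], [9]).

1. The Sibson MI $I^{\rm S}_\alpha(p):=\min_qD_\alpha(pW\|pq)$ is attained at $q_p(y)\propto(\sum_xp(x)W(y|x)^\alpha)^{1/\alpha}$. It equals the maximum of $\kappa\log\sum_{x,y}p(x)^{1/\alpha}W(y|x)r(x|y)^\theta$ over reverse channels $r$.
2. The Augustin–Csiszár MI $I^{\rm C}_\alpha(p):=\min_q\sum_xp(x)D_\alpha(W_x\|q)$ equals $\max_Q\Phi(p,Q)$. For positive $q$, we have $D(Q_x\|q)-\kappa D(Q_x\|W_x)\le D_\alpha(W_x\|q)$, with equality for $Q_x\propto W_x^\alpha q^{1-\alpha}$.
3. $C_\alpha=\max_pI^{\rm S}_\alpha(p)=\max_pI^{\rm C}_\alpha(p)$. In particular, $C_\alpha\le\max_xD_\alpha(W_x\|q)$ for every $q$.

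Substituting the optimal reverse channel into the updating formulae of [8, Algorithms 1–3] and [9, Prop 6] gives the following descriptions.

**Definition 1.** Algorithm S1 updates $p_{k+1}(x)\propto p_k(x)e^{\alpha D_\alpha(W_x\|q_{p_k})}$ and reports $F_k:=I^{\rm S}_\alpha(p_k)$. The other algorithms report $F_k:=\Phi(p_k,Q_k)$ and update
$$Q_{k+1}(y|x)=\frac{W(y|x)}{S_k(x)}\left(\frac{Q_k(y|x)}{\gamma_k(y)}\right)^{\theta},\tag{1}$$
where $S_k(x)$ normalizes the row. Algorithms JO and LP use
$$p_{k+1}(x)\propto p_k(x)S_k(x)^{\kappa/\mu}\tag{2}$$
with $\mu=\kappa$ and $\mu=\kappa+1$, respectively. Algorithm C uses
$$p_{k+1}(x)\propto p_k(x)e^{G_k(x)},\qquad G_k(x):=D(Q_{k,x}\|\gamma_k)-\kappa D(Q_{k,x}\|W_x).\tag{3}$$
The *standard start* has $p_0$ uniform and $Q_0=W$. The *flat start* has $p_0Q_0$ uniform.

**Remark 1.** Algorithm C maximizes one functional over $p$, then $Q$, then the reverse channel. If $Q$ is updated before $p$, the result is (1) and (2) with $\mu=1$. We call this *Algorithm C′*. Algorithm S3 of [9] has the same iterates as Algorithm JO. The two starts above are those used in the experiments of [9]. Under (1) and (2), the flat start becomes the standard start after one iteration.

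**Lemma 1.** Suppose that $p_k$ is positive and $Q_k$ has the same support as $W$. For every $(p,Q)$ with $Q\ll W$,
$$\Phi(p,Q)=\kappa\sum_xp(x)\log S_k(x)+D(Q\|Q_k|p)-D(\gamma\|\gamma_k)-\kappa D(Q\|Q_{k+1}|p).\tag{4}$$
Moreover,
$$G_k(x)=\kappa\log S_k(x)-\pi_k(x),\qquad \pi_k(x):=\kappa D(Q_{k,x}\|Q_{k+1,x}).\tag{5}$$

*Proof.* Substitute $\kappa\log(Q_{k+1}/W)=\log(Q_k/\gamma_k)-\kappa\log S_k$ into the definitions. ∎

Thus Algorithm C differs from C′ only by the factor $e^{-\pi_k(x)}$, which penalizes an input whose auxiliary row is moving.

## III. Worst-Case Errors of Algorithms S1, JO, LP, and C′

Let $\mathcal E(n,k)$ be the supremum of $C_\alpha-F_k$ over channels with at most $n$ inputs, from the standard start. For Algorithm S1, put $\mu:=1/\alpha$.

**Theorem 1.** For each of Algorithms S1, JO, LP, and C′, the sequence $F_k$ is nondecreasing and
$$\mathcal E(n,k)\le\frac{\mu\log n}{k}\qquad(k\ge1).$$
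If $n\to\infty$ and $k/\log n\to\infty$, then $\mathcal E(n,k)=(1-o(1))\mu\log n/k$. The lower bound holds even for binary output alphabets.

*Proof.* See Appendix A. ∎

**Remark 2.** The upper bounds use Arimoto's telescoping argument [15], as do [7] and [9], and the bound for S1 is Arimoto's. The analysis in [9, Sec. IV-D] bounds the sum of the errors of Algorithm LP by $\kappa D(p^*Q^*\|p_0Q_0)+D(p^*\|p_0)$ for an optimal $(p^*,Q^*)$. On the channels of Appendix A this is $(\kappa+1)\log\lfloor n/2\rfloor$, so that bound is asymptotically attained.

## IV. Convergence Properties of Algorithm C

### A. Global Convergence

**Theorem 2.** Let $p_0$ be positive and let $Q_0$ have the same support as $W$. Then the values of Algorithm C are nondecreasing and $\lim_{k\to\infty}F_k=C_\alpha$.

*Proof.* See Appendix B. ∎

### B. Lower Bounds

From the flat start, the first penalty alone rules out any rate that depends only on the alphabet sizes.

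**Proposition 2.** For every $K$, there is a $2\times2$ channel with positive entries on which Algorithm C with the flat start has $C_\alpha-F_k\ge1/5$ for all $k\le K$.

*Proof.* See Appendix C. ∎

The standard start has no such initial defect, since $G_0(x)=D(W_x\|\gamma_0)$. Our main result shows that large penalties can nevertheless be generated during the run.

**Theorem 3.** For every $\alpha>1$ and $\Delta>0$, there is $c>0$ with the following property. For all sufficiently large $n$, there is a channel with at most $n$ inputs and $m=2^{\Theta(n)}$ outputs on which Algorithm C with the standard start satisfies
$$C_\alpha-F_k\ge\Delta\qquad\text{for all }k\le\max\{2^{cn},\,cm^2\}.$$

*Proof.* See Appendix D. ∎

The construction uses the fact that monotonicity controls $\pi_k$ only on average under $p_{k+1}$. An input of small probability can therefore be penalized heavily, even if it is needed to achieve capacity.

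We add pairs of useless inputs, one pair for each scale $T$. At a time of order $T$, the probability of one member is falling slowly while that of the other rises quickly. Together they make $\Theta(\sqrt T)$ rare outputs dip and rebound in succession. The auxiliary row of a useful input moves to each of these outputs just before it rebounds and pays a penalty of order $\sqrt T$ each time. The total penalty, of order $T$, keeps that input negligible until the scale $(1+\eta)T$, where the next pair takes over.

**Remark 3.** These channels have entries that are doubly exponentially small in $n$. Theorem 1 is independent of both the entries and the output alphabet, so it applies to them unchanged. That cyclic optimization over three blocks can behave badly goes back to Powell's nonconvex example [16], whose mechanism is different.

## V. Comparison of AO Algorithms for α-Capacity

Let $N(n,\epsilon)$ be the number of iterations that guarantees error at most $\epsilon$ on all channels with at most $n$ inputs, from the standard start. Theorems 1 and 3 give the following comparison.

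**Corollary 1.** As $n\to\infty$ and $\epsilon\to0$, we have $N_{\rm S1}\sim\log n/(\alpha\epsilon)$ and
$$\frac{N_{\rm C'}}{N_{\rm S1}}\to\alpha,\qquad\frac{N_{\rm JO}}{N_{\rm S1}}\to\frac{\alpha^2}{\alpha-1},\qquad\frac{N_{\rm LP}}{N_{\rm S1}}\to\frac{\alpha(2\alpha-1)}{\alpha-1}.$$
For each fixed $\epsilon>0$, $N_{\rm C}(n,\epsilon)\ge2^{\Omega(n)}$.

The ranking of S1, JO, and LP observed in [9, Table II] is therefore also their worst-case ranking. The last two ratios diverge as $\alpha\downarrow1$, consistent with the large iteration counts reported at $\alpha=1.03$. Algorithm C, which is second in that table, is last in the worst case. Algorithm C′ has the same cost per iteration and takes second place.

## VI. Conclusion

This paper identified the leading worst-case errors of Algorithms S1, JO, LP, and C′ for $\alpha>1$. It also showed that Algorithm C converges globally but can take exponentially long in the number of inputs. We have no matching upper bound for Algorithm C. In particular, we do not know whether $N_{\rm C}(n,\epsilon)$ is always finite.

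## Appendix A: Proof of Theorem 1

*Upper bound for JO, LP, and C′.* By (2), $\kappa\log S_k=\mu\log(p_{k+1}/p_k)+\Lambda_k$ for a constant $\Lambda_k$. Hence (4) reads
$$\Phi(p,Q)=\Lambda_k+\mu D(p\|p_k)-\mu D(p\|p_{k+1})+D(Q\|Q_k|p)-D(\gamma\|\gamma_k)-\kappa D(Q\|Q_{k+1}|p).$$
Taking $(p_k,Q_k)$ gives $F_k\le\Lambda_k$. Taking $(p_{k+1},Q_{k+1})$ gives $F_{k+1}\ge\Lambda_k$, by $\mu\ge1$ and the data-processing inequality. Taking a maximizer $(p^*,Q^*)$ gives
$$C_\alpha-F_{k+1}\le V_k-V_{k+1},\qquad V_k:=\mu D(p^*\|p_k)+\kappa D(Q^*\|Q_k|p^*).$$
Thus $k(C_\alpha-F_k)\le V_0$. Since $\kappa D(Q^*\|W|p^*)=I(p^*,Q^*)-C_\alpha\le H(p^*)$ and $D(p^*\|p_0)\le\log n-H(p^*)$, we obtain $V_0\le\mu\log n$.

*Upper bound for S1.* Put $f(s):=\log\sum_xp_k(x)e^{sD_\alpha(W_x\|q_{p_k})}$, so that $F_k=f(\alpha-1)/(\alpha-1)$. Proposition 1(1) with $r(x|y)\propto p_k(x)W(y|x)^\alpha$ gives $F_{k+1}\ge f(\alpha)-f(\alpha-1)$. Since $f(s)/s$ is nondecreasing, $F_k\le f(\alpha)/\alpha\le F_{k+1}$. If $p^*$ maximizes $I_\alpha^{\rm C}$, then
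$$D(p^*\|p_k)-D(p^*\|p_{k+1})\ge\alpha C_\alpha-f(\alpha)\ge\alpha(C_\alpha-F_{k+1}).$$
Summation gives the bound.

*Lower bound.* Use the two rows of the noiseless binary channel and $L:=\lfloor n/2\rfloor-1$ copies of each row of the binary symmetric channel with crossover probability $\tau$. Then $C_\alpha=\log2$, and all $\gamma_k$ and $q_{p_k}$ are uniform by symmetry. The Rényi divergence of a noisy row from the uniform distribution is $\log2-\delta$, where $\delta=(1+o(1))\kappa\tau$ as $\tau\to0$.

Fix $\xi\in(0,1)$ and choose $\tau$ so that $\delta=(1-\xi)\mu\log L/k$, which tends to zero. Let $\omega_j$ be the ratio of the total probability of the noiseless inputs to that of the noisy inputs at time $j$. Then $\omega_0=1/L$.

For S1, $\log\omega_k=-\log L+k\alpha\delta$, so $\omega_k\to0$. Therefore
$$C_\alpha-F_k=-\frac1{\alpha-1}\log\frac{\omega_k+e^{-(\alpha-1)\delta}}{1+\omega_k}=(1-o(1))\delta.$$

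For the other algorithms, (1) gives $Q_{j,x}\propto W_x^{\beta_j}$, where
$$\beta_0=1,\qquad\beta_{j+1}=1+\theta\beta_j,\qquad\text{so that}\quad\beta_j=\alpha-(\alpha-1)\theta^j.\tag{6}$$
The crossover probability $\tau_j$ of $Q_j$ thus satisfies $\tau_0=\tau$ and $\tau_j=o(\tau)$ uniformly for $j\ge1$. For a noiseless input, $\kappa\log S_j=\log2$. For a noisy input,
$$\kappa\log S_j\ge\log2+\kappa\log(1-\tau)+\log(1-\tau_j).$$
Hence $\log\omega_k\le-\log L+(1+o(1))k\delta/\mu$, and again $\omega_k\to0$. By Proposition 1(2), $C_\alpha-F_k\ge\delta/(1+\omega_k)$. Letting $\xi\downarrow0$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Put $\Lambda_k:=\log\sum_xp_k(x)e^{G_k(x)}$. Equations (3)–(5) and the data-processing inequality give
$$F_k=\Lambda_k-D(p_k\|p_{k+1}),\qquad F_{k+1}\ge\Lambda_k+\sum_xp_{k+1}(x)\pi_k(x).$$
Thus $F_k$ and $\Lambda_k$ increase to a common limit $F_\infty\le C_\alpha$. Both $D(p_k\|p_{k+1})$ and $\sum_xp_{k+1}(x)\pi_k(x)$ tend to zero. By Pinsker's inequality, $p_{k+1}Q_{k+1}-p_kQ_k\to0$.

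We first show that $\gamma_k$ converges, by the usual device of counting the supports of limit points. Let $p_kQ_k\to pQ$ along a subsequence. If $p(x)>0$, then $\pi_k(x)\to0$ and $G_k(x)\to F_\infty$ along it, so $\kappa\log S_k(x)\to F_\infty$. Passing to the limit in (1) yields
$$\log\frac{Q(y|x)}{\gamma(y)}-\kappa\log\frac{Q(y|x)}{W(y|x)}=F_\infty\quad\text{on the support of }pQ.$$
In particular, $\Phi(p,Q)=F_\infty$. If $p'Q'$ is another limit point with the same support, then
$$F_\infty=\Phi(p',Q')=F_\infty-D(\gamma'\|\gamma)-(\kappa-1)D(Q'\|Q|p'),$$
so $\gamma'=\gamma$. Hence $\gamma_k$ has finitely many limit points. Its increments tend to zero, so it converges to some $\gamma_\infty$.

For $y,y'$ in the support of $W_x$, the quantity $L_k:=\log(Q_k(y|x)/Q_k(y'|x))$ satisfies
$$L_{k+1}=\theta L_k+\log\frac{W(y|x)}{W(y'|x)}-\theta\log\frac{\gamma_k(y)}{\gamma_k(y')}.\tag{7}$$
Suppose that $x$ reaches an output outside the support of $\gamma_\infty$. By (7), the mass that $Q_{k,x}$ puts on this support tends to zero. Then $D(Q_{k,x}\|\gamma_k)\to\infty$, whereas $D(Q_{k,x}\|W_x)$ is bounded. Thus $p_{k+1}(x)/p_k(x)\to\infty$, which is impossible. Consequently, $\gamma_\infty$ is positive.

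By (7), $Q_{k,x}$ now converges to the distribution proportional to $W_x^\alpha\gamma_\infty^{1-\alpha}$. Therefore $G_k(x)\to D_\alpha(W_x\|\gamma_\infty)$. This limit is at most $F_\infty$, since otherwise $p_k(x)$ would grow geometrically. Proposition 1(3) gives $C_\alpha\le F_\infty$. ∎

## Appendix C: Proof of Proposition 2

Take $W_1=(1/2,1/2)$ and $W_2=(1-\tau,\tau)$. The flat start gives $Q_1=W$ and $p_1(2)\le(4\tau)^{\kappa/2}$.

Suppose that $p_k(2)\le1/8$ and both entries of $Q_{k,1}$ are at least $1/4$. Then $\gamma_k(y)\ge1/5$, and the posterior probability of input 1 is at least $1/2$ at both outputs. By (1), both entries of $Q_{k+1,1}$ are at least $1/3$. Also, $G_k(2)\le\log5$ and $G_k(1)\ge-\kappa\log2$, so $p_k(2)/p_k(1)$ grows by a factor of at most $5\cdot2^\kappa$.

For fixed $K\ge1$, it follows that $F_K\le H(p_K)\to0$ as $\tau\to0$. On the other hand, $C_\alpha$ is at least the Shannon capacity, which tends to $\log(5/4)>1/5$. Monotonicity of $F_k$ completes the proof. ∎

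## Appendix D: Proof of Theorem 3

Fix an integer $B$ so large that $h:=\log B$ satisfies
$$h\ge\max\{\Delta+1,\alpha+3\},\qquad(\kappa+2h+4)e^{-\theta(h-2)}\le\tfrac12.\tag{8}$$
Until the last subsection, implied constants depend only on $\alpha$ and $h$. We will choose $\eta>0$ depending on $\alpha$ and $h$, and then a large integer $k_0$. All estimates are uniform in an integer $M\ge1$. Put
$$T_1:=2hk_0,\qquad T_i:=(1+\eta)^{i-1}T_1\quad(1\le i\le M).$$

### A. Rewards

Given $\chi(x)\in\{0,h,2h,3h\}$, *Algorithm C with rewards* replaces $G_k$ by $G_k+\chi$ in (3) and reports $F_k=\sum_xp_k(x)(G_k(x)+\chi(x))$. It is an instance of the ordinary Algorithm C, as follows.

Let $|\mathcal Z|=B^3$. For each $x$, partition $\mathcal Z$ into $e^{\chi(x)}$ equal blocks. Replace $x$ by a class of $N_x$ inputs, divided equally among these blocks, where $B^3$ divides $N_x$. Such an input produces $(y,z)$, with $y\sim W_x$ and $z$ independently uniform on its block.

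From the standard start, induction shows that $p_k$ is uniform within each class, the rows of $Q_k$ keep this product form, and $\gamma_k(y,z)=\gamma_k(y)/B^3$. The first divergence in (3) therefore increases by exactly $\chi(x)$. Thus the class probabilities follow Algorithm C with rewards from $p_0(x)\propto N_x$ and $Q_0=W$, and the reported values agree. If some input has reward $3h$, its class contains $B^3$ rows with disjoint supports, so $C_\alpha\ge3h$.

### B. The Channel

The inputs are a background input $\mathsf b$, the useful input $\mathsf v$, and a falling input $\mathsf f$ and a rising input $\mathsf r$ for each scale $T=T_i$. Their rewards are
$$\chi(\mathsf v)=3h,\qquad\chi(\mathsf b)=2h,\qquad\chi(\mathsf f)=h,\qquad\chi(\mathsf r)=0.$$
There is one common output $o$. Each scale $T$ also has its own outputs $y_0$ and $y_j$, $j\in\mathcal J$, where
$$\psi(j):=\frac{j^2}{2\alpha h},\qquad\mathcal J:=\{j\in\mathbb N:\ T/8\le\psi(j)\le T/4\}.$$
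At these outputs, the nonzero probabilities are $W(y|x)=(e^{-t(x,y)}/M)^\theta$, with $t$ given below.

| $t(x,y)$ | $y_0$ | $y_j$ |
|---|---|---|
| $\mathsf f$ | $\frac{3T}2+\frac{T}{2(\alpha-1)}$ | $3T+\frac T{\alpha-1}$ |
| $\mathsf r$ | $\frac{3T}2$ | $3T+\frac{\psi(j)}{\alpha-1}$ |
| $\mathsf v$ | — | $3T-\frac{T-j+T^{1/4}}\alpha$ |

The input $\mathsf v$ is connected to every scale. All remaining probability goes to $o$. In particular, $W(o|\mathsf b)=1$, and $W(o|x)$ is close to one for every $x$.

The initial distribution is proportional to $a_0$, where $a_0(\mathsf b)=1$ and $a_0(x)=e^{-d_0(x)}/M$ otherwise, with
$$d_0(\mathsf f)=T_1/2,\qquad d_0(\mathsf r)=T_1,\qquad d_0(\mathsf v)=7T_1.$$
We realize it by $N_x=MB^{3+14k_0}a_0(x)$. These are multiples of $B^3$ whose sum is at most $4MB^{3+14k_0}$.

### C. An Exact Recursion

With $\beta_k$ as in (6), the reverse channel has the form
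$$\frac{p_k(x)Q_k(y|x)}{\gamma_k(y)}=\frac{a_k(x)W(y|x)^{\beta_k}}{g_k(y)},\qquad g_k(y):=\sum_xa_k(x)W(y|x)^{\beta_k},\tag{9}$$
where $a_k(\mathsf b)=1$. This holds for $k=0$. Assuming it for $k$, define on the support of $W$
$$e^{\theta e_k(x,y)}:=W(y|x)^{\beta_{k+1}}\left(\frac{g_k(o)}{g_k(y)}\right)^\theta,\qquad\varphi_k(x):=\frac1{\alpha-1}\log\sum_ye^{\theta e_k(x,y)}.$$
Equations (1) and (5) give
$$Q_{k+1}(y|x)=e^{\theta e_k(x,y)-(\alpha-1)\varphi_k(x)},\qquad p_k(x)e^{G_k(x)}=\frac{a_k(x)e^{\alpha\varphi_k(x)-\pi_k(x)}}{g_k(o)}.$$
Since $\varphi_k(\mathsf b)=\pi_k(\mathsf b)=0$, (9) holds for $k+1$. Writing $a_k(x)=e^{-d_k(x)}/M$ for $x\ne\mathsf b$, we obtain
$$d_{k+1}(x)=d_k(x)+2h-\chi(x)-\varphi_k(x)+\pi_k(x).\tag{10}$$
With $e_{-1}:=\kappa\log W$ and $\varphi_{-1}:=0$, we also have
$$\pi_k(x)=\alpha(\varphi_k(x)-\varphi_{k-1}(x))-\sum_yQ_k(y|x)(e_k(x,y)-e_{k-1}(x,y)).\tag{11}$$
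Jensen's inequality, $\pi_k\ge0$, and $g_k(o)\ge1$ yield
$$F_k\le\log\sum_xa_k(x)e^{\chi(x)+\alpha\varphi_k(x)}.\tag{12}$$

We argue by induction on time under the hypothesis
$$d_k(x)\ge T_1/2-1\qquad\text{for all }x\ne\mathsf b.\tag{13}$$
The estimates of $d_{k+1}$ below use (13) only up to time $k$, and they imply it at time $k+1$. Under (13), $1\le g_k(o)\le2$.

Fix a scale $T$ and define its clock and the rise of $\mathsf r$ by
$$s_k:=hk+T_1/2-T,\qquad\rho_k:=2T-d_k(\mathsf r).$$
At an output $y$ of this scale, the powers of $M$ cancel, and
$$e_k(x,y)=\log g_k(o)-\log\sum_{x'}\exp\{-d_k(x')+t(x,y)-\theta\beta_k[t(x',y)-t(x,y)]\}.$$
The sum runs over the at most three inputs that reach $y$. Put
$$\ell_k(x,y;x'):=d_k(x')+(\alpha-1)t(x',y)-\alpha t(x,y).$$
Because $\theta\beta_k=(\alpha-1)(1-\theta^{k+1})$, the following hold.

- **(a)** $e_k(x,y)\le\ell_k(x,y;x')+2$ whenever $t(x',y)\ge t(x,y)$.
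- **(b)** $|e_k(x,y)-\min_{x'}\ell_k(x,y;x')|\le2$ whenever $s_k\ge-T/4$, since then $hk\ge T/4$.
- **(c)** $e_k(x,y)\ge-O(T)$.

The values that we need are
$$\begin{aligned}
\ell_k(x,y;x)&=d_k(x)-t(x,y),&\ell_k(\mathsf r,y_0;\mathsf f)&=d_k(\mathsf f)-T,\\
\ell_k(\mathsf f,y_0;\mathsf r)&=d_k(\mathsf r)-\tfrac{3+\kappa}2T,&\ell_k(\mathsf f,y_j;\mathsf r)&=d_k(\mathsf r)+\psi(j)-(3+\kappa)T,\\
\ell_k(\mathsf v,y_j;\mathsf f)&=d_k(\mathsf f)-T-j+T^{1/4},&\ell_k(\mathsf v,y_j;\mathsf r)&=\psi(j)-\rho_k-j+T^{1/4}.
\end{aligned}$$

### D. The Falling and Rising Inputs

Call an output $y$ of scale $T$ *idle* for $x$ if $e_k(x,y)\le-T^{1/3}$. Write $\varepsilon_T$ for any quantity that is $O(e^{-T^{1/4}})$.

If all outputs of the scale are idle for $x\in\{\mathsf f,\mathsf r\}$ at times $k-1$ and $k$, then (c) and (11) give $\varphi_k(x)=\varepsilon_T$ and $\pi_k(x)=\varepsilon_T$. If only the outputs $y_j$, $j\in\mathcal J$, are known to be idle for $\mathsf r$, put $E_k:=e_k(\mathsf r,y_0)$ and $\Psi(E):=\kappa\log(1+e^{\theta E})$. Provided $E_{k-1},E_k=O(T)$, the same calculation gives
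$$\begin{aligned}
\alpha\varphi_k(\mathsf r)&=\Psi(E_k)+\varepsilon_T,\\
\pi_k(\mathsf r)&=\Psi(E_k)-\Psi(E_{k-1})-\Psi'(E_{k-1})(E_k-E_{k-1})+\varepsilon_T.
\end{aligned}\tag{14}$$
Let $\bar s:=\sqrt{0.8\alpha hT}$, so that $\psi(\bar s)=0.4T$. The *window* of scale $T$ is the set of times with $0\le s_k\le\bar s$.

**Lemma 2.** At all times, $d_{k+1}(\mathsf f)-d_k(\mathsf f)=h+\varepsilon_T$ and $d_k(\mathsf r)\ge T_1-1$. Up to the end of the window, $d_k(\mathsf f)=T+s_k+o(1)$. In the window,
$$\rho_k=\psi(s_k)+O(\sqrt T),\qquad\rho_{k+1}-\rho_k=s_k/\alpha+O(1).\tag{15}$$
After the window, $\rho_k\ge0.3T$ at all times.

*Proof.* We use induction through three phases. In each phase, $d_k(\mathsf r)\le2T+O(\sqrt T)$. Hence the outputs $y_j$, $j\in\mathcal J$, are idle for $\mathsf r$, by (a) with $x'=\mathsf r$.

In the first two phases, $d_k(\mathsf f)\le T+O(\sqrt T)$, so all outputs of the scale are idle for $\mathsf f$ by (a) with $x'=\mathsf f$. In the third phase, $d_k(\mathsf r)\le1.7T$, so they are idle by (b) with $x'=\mathsf r$. Equation (10) then gives both assertions about $\mathsf f$.

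*Phase 1: $s_k\le-2T^{1/3}$.* By (a) with $x'=\mathsf f$, the output $y_0$ is also idle for $\mathsf r$. This phase has $O(T)$ steps, so $d_k(\mathsf r)=2(T+s_k)+o(1)$.

*Phase 2: $-2T^{1/3}<s_k\le\bar s$.* As long as $\rho_k\le0.45T$, (b) gives $E_k=s_k+O(1)$. By (14), $\varphi_k(\mathsf r)=\max\{s_k,0\}/\alpha+O(1)$ and $\pi_k(\mathsf r)=O(1)$. Hence
$$\rho_{k+1}-\rho_k=\max\{s_k,0\}/\alpha+O(1).$$
The phase begins with $\rho_k=O(T^{1/3})$ and has $O(\sqrt T)$ steps. Summation proves (15) and maintains $\rho_k\le0.45T$.

*Phase 3: $s_k>\bar s$.* Put $U_k:=d_k(\mathsf r)-3T/2$. We maintain
$$U_{k-1},U_k\in[h,T/5],\qquad U_k-U_{k-1}\le2h,$$
which holds on entry by Phase 2. By (b), $E_k$ is within 2 of $\min\{d_k(\mathsf f)-T,U_k\}$. Thus $E_{k-1},E_k\ge h-2$ and $E_k-E_{k-1}\le2h+4$.

We have $0\le\Psi(E)-E\le\kappa e^{-\theta E}$ and $0\le1-\Psi'(E)\le e^{-\theta E}$. Equations (8), (10), and (14) therefore give
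$$|U_{k+1}-U_k-2h+E_k/\alpha|\le1.$$
It follows that $U_{k+1}-U_k\le2h$ and $U_{k+1}\ge\theta U_k+2h-3\ge h$. If $U_k\ge T/10$, then $E_k=\Omega(\sqrt T)$ and $U_{k+1}<U_k$. Otherwise, $U_{k+1}\le T/10+2h\le T/5$. This closes the induction, and $\rho_k=T/2-U_k\ge0.3T$. ∎

### E. The Useful Input

The windows are disjoint when $k_0$ is large. Outside the window of scale $T$, all its outputs $y_j$ are idle for $\mathsf v$. Before the window, this follows from (a) with $x'=\mathsf f$ and $j=\Omega(\sqrt T)$. After it, it follows from (b) with $x'=\mathsf r$ and $\psi(j)-\rho_k\le-T/20$.

Since the scales grow geometrically, idle outputs contribute a total of $o(1)$ to $\sum_ye^{\theta e_k(\mathsf v,y)}$ as $k_0\to\infty$. In particular, at times outside all windows,
$$\varphi_k(\mathsf v)=o(1),\qquad d_{k+1}(\mathsf v)\ge d_k(\mathsf v)-h-1.\tag{16}$$

**Lemma 3.** There is $c_1>0$, depending only on $\alpha$ and $h$, with the following property. If $d_k(\mathsf v)\ge5T$ at the start of the window of scale $T$, then $d_k(\mathsf v)\ge4T$ and $\varphi_k(\mathsf v)=O(T^{1/4})$ throughout the window. Moreover, $d_k(\mathsf v)$ increases by at least $c_1T$ over the window.

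*Proof.* By (b) and Lemma 2, in the window,
$$e_k(\mathsf v,y_j)\le\min\{s_k,\ \psi(j)-\rho_k\}-j+T^{1/4}+O(1).\tag{17}$$
If $d_k(\mathsf v)\ge4T$, then $\ell_k(\mathsf v,y_j;\mathsf v)\ge T$, so (17) is an equality up to $O(1)$.

By (15),
$$\psi(j)-\rho_k=\frac{(j-s_k)(j+s_k)}{2\alpha h}+O(\sqrt T).$$
Hence there is a constant $A$ such that, for $j\in\mathcal J$,
$$j\le s_k-A\ \Rightarrow\ \psi(j)-\rho_k\le0,\qquad j\ge s_k+A\ \Rightarrow\ \psi(j)-\rho_k\ge s_k.\tag{18}$$
Outputs with $j\le s_k-A$ are idle by (17). The terms with $j>s_k-A$ are bounded by a geometric series. Therefore
$$\tfrac12\le\sum_ye^{\theta e_k(\mathsf v,y)}=O(e^{\theta T^{1/4}}),\tag{19}$$
where the lower bound comes from $o$. Thus $\varphi_k(\mathsf v)=O(T^{1/4})$. Apart from the nonnegative penalties, the change of $d_k(\mathsf v)$ during the window is $O(T^{3/4})$. This proves $d_k(\mathsf v)\ge4T$.

Now consider the $\Theta(\sqrt T)$ times $k$ at which $s:=s_{k-1}$ lies in $[\min\mathcal J+A+1,\ \max\mathcal J-A-1]$. Both $k-1$ and $k$ belong to the window. Let $j$ be the least element of $\mathcal J$ with $\psi(j)-\rho_{k-1}\ge s$. By (18), $j=s+O(1)$ and $j-1\in\mathcal J$. Equality in (17) gives $e_{k-1}(\mathsf v,y_j)=T^{1/4}+O(1)$, so (19) yields
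$$Q_k(y_j|\mathsf v)=\Omega(1).$$
Minimality of $j$ gives $\psi(j)-\rho_{k-1}\le s+j/(\alpha h)$. By (15), $\rho_k-\rho_{k-1}=s/\alpha+O(1)$. Substituting into (17), we obtain
$$e_k(\mathsf v,y_j)\le-\Big(1-\frac1h\Big)\frac s\alpha+T^{1/4}+O(1)=-\Omega(\sqrt T).$$
Hence $Q_{k+1}(y_j|\mathsf v)\le e^{-\Omega(\sqrt T)}$. The data-processing inequality for the event $\{y_j\}$ gives
$$\pi_k(\mathsf v)\ge\kappa\Big(Q_k(y_j|\mathsf v)\log\frac1{Q_{k+1}(y_j|\mathsf v)}-\log2\Big)=\Omega(\sqrt T).$$
The penalties in the window therefore sum to $\Omega(T)$, which dominates the other changes. ∎

### F. Completion of the Proof

Set $\eta:=\min\{c_1,1\}/7$, and fix $k_0$ large enough for all preceding estimates. By (16), $d_k(\mathsf v)\ge5T_1$ until the first window starts.

Suppose that $d_k(\mathsf v)\ge5T_i$ at the start of window $i$. It gains at least $c_1T_i$ in that window. By (16), it loses at most $2\eta T_i$ before the next one. It is therefore at least $5(1+\eta)T_i=5T_{i+1}$ at the start of window $i+1$. Together with Lemma 2, this closes the induction on (13) up to the start $K$ of window $M$. Note that $K\ge T_M/(2h)$.

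For $k\le K$, we bound the terms in (12).

- The input $\mathsf b$ contributes $e^{2h}$.
- Each $\mathsf f$ contributes $O(e^{-T_1/2}/M)$.
- Each $\mathsf r$ contributes $O(e^{-T_1/2}/M)$, because (a) and (14) give $\alpha\varphi_k(\mathsf r)\le\max\{d_k(\mathsf r)-3T/2,0\}+O(1)$.
- The input $\mathsf v$ contributes $O(e^{-T_1})$, by (16) and Lemma 3.

Consequently, $F_k\le2h+1$, whereas $C_\alpha\ge3h$. Thus $C_\alpha-F_k\ge\Delta$ for all $k\le K$.

Finally, $B$, $\eta$, and $k_0$ depend only on $\alpha$ and $\Delta$. Given a large $n$, choose $M:=\lfloor n/(4B^{3+14k_0})\rfloor$. The realized channel has at most $n$ inputs and
$$m=B^3\Big(1+\sum_{i=1}^M\Theta(\sqrt{T_i})\Big)=\Theta(\sqrt{T_M})$$
outputs. Since $T_M=(1+\eta)^{M-1}T_1=2^{\Theta(n)}$, we have $m=2^{\Theta(n)}$ and $K\ge\max\{2^{cn},cm^2\}$ for a suitable $c>0$. ∎
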